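\documentclass[11pt]{amsart}
\usepackage{amsmath, amssymb, amsthm, mathtools, cite, enumitem, hyperref}
\usepackage[paper=a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\al}{\operatorname{alph}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\str}{\operatorname{str}}
\newcommand{\sF}{\mathsf f}
\newcommand{\sR}{\mathsf r}
\newcommand{\leql}{{\leqslant\!\ell}}
\newcommand{\myqed}{\hfill$\blacktriangle$}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Codes correcting long tandem duplications]
{Sharp Asymptotics of the Zero-Error Capacity Under Long Tandem Duplications}
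\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{94A24, 94A40, 94B25, 68R15, 20M05.}
\keywords{Tandem duplication, DNA storage, zero-error capacity, confusability, free band.}

\begin{abstract}
Let $C_0(q,\ell)$ be the zero-error capacity of the $q$-ary channel that applies any number of tandem duplications of length $\leql$. We prove that, for every fixed $q\ge3$, $C_0(q,\ell)\sim(\log_2\lambda_q)/\ell$ as $\ell\to\infty$, where $\lambda_q$ is an algebraic number given by a finite recursion. For the DNA alphabet, $\lambda_4=26+2\sqrt{145}$. For the ternary alphabet we also find the capacity exactly for every $\ell\ge4$, which is the entire range in which duplication roots are not unique.
\end{abstract}

\maketitle

\section{Introduction}

Codes correcting an unlimited number of tandem duplications were introduced by Jain, Farnoud, Schwartz and Bruck \cite{jain2} for storing data in the DNA of living organisms. When all duplication lengths up to $\ell$ can occur, the highest rate $C_0(q,\ell)$ of such $q$-ary codes was found in \cite{jain2} for $\ell\le2$, and by Kova\v{c}evi\'c \cite{kovacevic} for $\ell=3$. Both results rest on the uniqueness of duplication roots. For $q\ge3$ this property fails as soon as $\ell\ge4$, and the capacity in that range is left open in \cite{kovacevic}. Codes of positive rate for $4\le\ell\le9$ appear in \cite{chee2}, while the codes in \cite{yu} allow any $\ell$ but require the duplications to be disjoint. For related work on confusability and on sets of descendants, see \cite{chee,jain}.

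We determine how the capacity decays with $\ell$, including the leading constant. For every fixed $q\ge3$,
\[
 \lim_{\ell\to\infty}\ell\,C_0(q,\ell)=\log_2\lambda_q ,
\]
where $\lambda_q$ is a computable algebraic number (Theorem~\ref{thm:main}). The first values are $\lambda_3=2$, $\lambda_4=26+2\sqrt{145}$ and $\lambda_5\approx110693$. Thus, for large $\ell$, a DNA string can carry about $5.646$ bits per $\ell$ nucleotides without error, and no more. For $q=3$ we solve the problem left in \cite{kovacevic} completely (Theorem~\ref{thm:ternary}): if $\rho_\ell$ is the positive root of $\rho^\ell=\rho+1$, the capacity is $\log_2\rho_4$ for $\ell\in\{4,5\}$, and $\log_2\rho_\ell$ for $\ell\ge6$.

Two ideas from \cite{kovacevic} are our starting point. The first, which goes back to an example in \cite{jain2}, is that lengthening the middle of $abc$ can prevent this segment from being duplicated. For large $\ell$, obstructions of this kind turn out to account for the whole capacity, and we record them in objects called diagrams. The second is to bound a code by assigning disjoint events to its codewords, a form of Shannon's fractional packing bound \cite{shannon}. The coin tosses used for this purpose in \cite{kovacevic} are replaced here by a branching process on diagrams. We also adapt the Green--Rees argument for free idempotent semigroups \cite{green}, \cite[Ch.~2]{lothaire}.

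\subsection{Model description}

Strings are over $\A_q=\{0,\ldots,q-1\}$, with $q\ge3$ fixed. We write $|x|$ for the length of $x$ and $\al(x)$ for the set of symbols occurring in it, and we call $|\al(x)|$ the \emph{level} of $x$. A tandem duplication of length $|u|$ turns $pus$ into $puus$. We write $x\Rightarrow y$, and call $y$ a \emph{descendant} of $x$, if $y$ results from $x$ by zero or more duplications of length $\leql$. On input $x$, the $(\leql)$-tandem-duplication channel may output any descendant of $x$. Throughout, $\ell\ge4$.

\subsection{Non-confusable strings and error-free communication}

Two strings are \emph{confusable} if they have a common descendant. A \emph{zero-error code} is a set of strings in which no two distinct members are confusable. If $M(n)$ is the largest size of such a code in $\A_q^n$, then
\[
 C_0(q,\ell)\coloneqq\limsup_{n\to\infty}\tfrac1n\log_2M(n).
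\]
Two simple facts will be used without further mention. Codewords shorter than $n$ can be padded to length $n$ by repeating their last symbol. Also, if $x$ is confusable with $x'$ and $y$ with $y'$, then $xy$ is confusable with $x'y'$.

\section{Phases and diagrams of strings}

\subsection{Phases}

For a string $x$ of level $k\ge1$, let $L(x)$ and $R(x)$ be its longest prefix and its longest suffix of level $k-1$. For $k\ge2$, the \emph{phases} of $x$ are its maximal substrings of level $k-1$, listed from left to right as $Q_1=L(x),Q_2,\ldots,Q_m=R(x)$. Note that $m\ge2$.

For $i<m$, the symbol following $Q_i$ is the one missing from $Q_i$. Hence $Q_i$ and $Q_{i+1}$ overlap exactly in $R(Q_i)=L(Q_{i+1})$, which we call the $i$'th \emph{core}. This core, extended by one symbol on each side, is the $i$'th \emph{window}. The windows are precisely the minimal substrings of level $k$.

\begin{example}
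The string $011212001$ has phases $011$, $11212$, $200$, $001$. Its cores are $11$, $2$, $00$, and its windows are $0112$, $120$, $2001$. \myqed
\end{example}

\begin{lemma}\label{lem:inv}
Let $x$ have phases $Q_1,\ldots,Q_m$, and let $x\Rightarrow y$. Then $y$ has at least $m$ phases. If the first $i$ cores of $x$ have length at least $\ell-1$, where $0\le i<m$, then the first $i+1$ phases of $y$ are descendants of $Q_1,\ldots,Q_{i+1}$; when $i=m-1$, $y$ has no other phases. The same holds from right to left.
\end{lemma}

\begin{proof}
Consider a single duplication of a substring $u$. Suppose first that $\al(u)\ne\al(x)$. A phase of $y$ that includes one of the two middle positions of $uu$ contains all symbols of $u$, so by maximality it contains $uu$. It follows that the phases of $y$ are those of $x$, with $u$ duplicated in the ones that contain it.

If $\al(u)=\al(x)$, then $u$ contains a window, say the $j$'th, and $j>i$ because $|u|\le\ell$. The list of phases of $y$ then consists of $Q_1,\ldots,Q_j$, some further phases, and $Q_{j+1},\ldots,Q_m$.

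Iterating the case $i=0$ shows that $L$ and $R$ map descendants to descendants. So the first $i$ cores never become shorter, and the general case can be iterated as well.
\end{proof}

\subsection{Diagrams}

We define \emph{diagrams} on a nonempty set $B\subseteq\A_q$ by induction on the level $k=|B|$.
\begin{itemize}[leftmargin=0.6cm]
\item For $k=1$, the only diagram is the symbol in $B$. It is called \emph{plain}.
\item For $k=2$, a diagram is an ordered pair of symbols of $B$, possibly equal. It is called \emph{soft}. Its \emph{head} consists of the first symbol and its \emph{tail} of the second.
\item For $k\ge3$, a \emph{chain} is a nonempty sequence $Q_1,\ldots,Q_m$ of diagrams on $(k-1)$-subsets of $B$ in which consecutive members are on different subsets and satisfy $R(Q_i)=L(Q_{i+1})$. A \emph{rigid} diagram is a chain with $m\ge2$. A \emph{soft} diagram is a pair of chains: a \emph{head} whose last member is right-open, followed by a \emph{tail} whose first member is left-open.
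\item For $k\ge2$, $L(\tau)$ and $R(\tau)$ denote the first and the last member of $\tau$. A diagram $\tau$ is \emph{left-open} if it is soft and $L(\tau)$ is plain, \emph{right-open} if it is soft and $R(\tau)$ is plain, and \emph{plain} if it is both.
\end{itemize}

The \emph{nodes} of a diagram are the diagram itself, its members, their members, and so on. In every chain, $R(Q_i)$ and $L(Q_{i+1})$ are regarded as one node, and their nodes are identified accordingly. Two consecutive members $(Q,Q')$ of a chain of a level-$k$ node form a \emph{junction} of level $k$, with \emph{core} $R(Q)=L(Q')$. By downward induction on the level, a node is a member of at most two nodes, and if of two, it is the last member of one and the first member of the other. In particular, it is the right member of at most one junction.

Two diagrams on the same set are \emph{compatible} in the following cases:
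\begin{itemize}[leftmargin=0.6cm]
\item they have level $1$;
\item both are rigid, they have equally many members, and corresponding members are compatible;
\item both are soft, and corresponding members are compatible whenever both exist, the heads being aligned at the left and the tails at the right.
\end{itemize}

Diagrams and strings are related in two ways. First, given $N\ge1$, a diagram $\tau$ on $B$ is realized by a string $\str_N(\tau)$. A symbol realizes itself. A chain is realized by overlapping the strings of its members along the cores. A soft diagram is realized by $h\,a\,e^N\,b\,h'$. Here $h$ and $h'$ realize the head and the tail, $e$ lists $B$ in increasing order, and $a,b\in B$ are the symbols missing from the last member of the head and from the first member of the tail. By induction, the phases of $\str_N(\tau)$ are the strings of the members of $\tau$ if $\tau$ is rigid. If $\tau$ is soft, there are more than $N$ phases, beginning with the head and ending with the tail.

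Second, a string $x$ in which some positions are \emph{marked} has a diagram $\Delta(x)$. For level $1$ it is the symbol of $x$. Otherwise, call a window \emph{blocked} if its core contains a mark, and let $Q_1,\ldots,Q_m$ be the phases of $x$ with their marks. If all windows are blocked, $\Delta(x)$ is the rigid diagram $\Delta(Q_1),\ldots,\Delta(Q_m)$. If not, let the $i$'th and the $j$'th be the first and the last unblocked window. Then $\Delta(x)$ is soft, with head $\Delta(Q_1),\ldots,\Delta(Q_i)$ and tail $\Delta(Q_{j+1}),\ldots,\Delta(Q_m)$.

The openness conditions hold for this diagram. Indeed, $R(Q_i)$ has no marks, so its diagram is plain and the last window of $Q_i$ is unblocked. The tail is symmetric.

\subsection{Weights and the constant $\lambda_q$}

A junction $(Q,Q')$ is \emph{primitive} if $Q$ is right-open and $Q'$ is left-open. All junctions of level $3$ are primitive. A junction is \emph{optional} if it lies in a head and $Q$ is right-open, or it lies in a tail and $Q'$ is left-open. A diagram is \emph{minimal} if none of its nodes has an optional junction. Writing $k(J)$ for the level of a junction $J$, put
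\begin{equation}\label{eq:wt}
 \wt(\tau)\coloneqq\prod_{J\text{ primitive}}X_{k(J)-1}\Big/\prod_{J\text{ optional}}X_{k(J)} ,
\end{equation}
where $J$ ranges over the junctions of all nodes of $\tau$. Here $X_2\coloneqq t$ is a variable, and the series $X_3(t),X_4(t),\ldots$ are defined successively as follows.

Let $k\ge3$, and let $Q$ be a right-open diagram of level $k-1$ on a subset of a $k$-set $B$. An \emph{excursion} of level $k$ after $Q$ is a chain $Q,Q_1,\ldots,Q_m$ on $B$, $m\ge1$, such that $Q_m$ is the only right-open diagram among $Q_1,\ldots,Q_m$ and no new junction is optional. ``New'' means not belonging to $Q$. The weight of the excursion is the product of $X_{k(J)-1}$ over its new primitive junctions, including those of level $k$. Define
\begin{equation}\label{eq:X}
 X_k\coloneqq\text{the sum of the weights of all excursions of level $k$ after }Q .
\end{equation}
The only old nodes that can be members of new nodes are $R(Q),R(R(Q)),\ldots$, and all of them are plain. Hence, after renaming symbols, the same excursions with the same weights are available after every right-open $Q$, and \eqref{eq:X} does not depend on $Q$.

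An excursion $E$ of level $k$ can be \emph{attached} to the end of the head of any soft node of level $k$, and its mirror image to the beginning of the tail. This does not change which of the existing nodes are rigid, open or plain. It creates exactly one optional junction, so it multiplies \eqref{eq:wt} by $\wt(E)/X_k$.

Every diagram arises from a minimal one by finitely many attachments. To see this, take an optional junction of the lowest level which is the last optional junction of its head, or the first of its tail. The part of the chain beyond it is an excursion, and can be removed.

A \emph{completion} of a minimal diagram is obtained as follows. For each primitive junction $(Q,Q')$ of level at least $4$, attach one excursion to the head of $Q'$, and treat the primitive junctions so created in the same way. The levels decrease, so the process ends. The \emph{degree} of a completion is its number of junctions of level $3$.

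\begin{lemma}\label{lem:comp}
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=0.8cm]
\item The weight of a minimal diagram is the sum of $t^{\deg}$ over its completions.
\item In a completion, the core of every junction contains the core of a junction of level $3$.
\item Completions that differ in the minimal diagram, or in one of the attached excursions, are not compatible.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A junction of level $3$ contributes the factor $t$. A primitive junction of level $k\ge4$ contributes $X_{k-1}$, which is the total weight of the excursions that may be attached on its account. Expand these factors repeatedly.

(b) Use induction on the level. Let $(Q,Q')$ have level at least $4$ and core $w$. It suffices to find a junction of lower level whose core lies in $w$. If $Q$ is rigid, take its last junction. If $Q'$ is rigid, or if $(Q,Q')$ is primitive, take the junction of $Q'$ with left member $w$. In the remaining case $w$ is not plain, so it has a rigid node, and we take a junction of that node.

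(c) Corresponding nodes of compatible diagrams agree on being rigid, open or plain. The minimal diagram is recovered from a completion by cutting every head after its first right-open member. So compatible completions come from the same minimal diagram, and they have excursions attached to the same heads of it. Such an excursion is recovered by continuing to the next right-open member and cutting the heads of the new nodes as before. These excursions therefore agree too, and so on.
\end{proof}

Plain minimal diagrams have no junctions. Their number on a given $k$-set is $f_k$, where $f_0=1$ and $f_k=k^2f_{k-1}^2$.

\begin{lemma}\label{lem:rational}
Each $X_k$ is a rational function whose power series has nonnegative integer coefficients and no constant term. Coefficientwise, $X_k\ge(k-1)f_{k-2}X_{k-1}$.
\end{lemma}

\begin{proof}
In the string realizing a diagram, a window is determined by its level and its right end. If its core contains a given position, the window ends at the first occurrence of some symbol after that position. By Lemma~\ref{lem:comp}(b), a completion of degree $n$ thus has at most $q^2n$ junctions, so there are finitely many of each degree. By Lemma~\ref{lem:comp}(a), all sums of weights of minimal diagrams, and in particular the $X_k$, are well-defined series with nonnegative integer coefficients. An excursion has a junction, so $X_k(0)=0$. The inequality counts the excursions with $m=1$ and $Q_1$ plain.

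For rationality, let the \emph{profile} of a diagram $Q$ record which of $Q,R(Q),R(R(Q)),\ldots$ are rigid and which are plain. For $Q$ of level $k-1$ and profile $\alpha$, consider all $Q'$ of profile $\beta$ that can follow $Q$ in a chain without new optional junctions. Let $T_k(\alpha,\beta)$ be their total weight, counting only the new junctions, among them $(Q,Q')$. As with \eqref{eq:X}, this depends on $Q$ only through $\alpha$. We have $T_3=(2t)$.

The pair $(\alpha,\beta)$ determines whether $Q$ is right-open and whether $Q'$ is left-open. So the chains of a minimal node of level $k$ are counted by paths in the finite weighted graph $T_k$:
\begin{itemize}[leftmargin=0.6cm]
\item a rigid node is any path of positive length;
\item a head is a path stopped at its first right-open profile;
\item a tail starts with a left-open member, built on one of finitely many plain minimal diagrams, and continues by steps to members that are not left-open.
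\end{itemize}
Sums over such paths are rational in the entries of $T_k$ and in $X_{k-1}$. They give the entries of $T_{k+1}$, after multiplication by $X_k$ for a primitive step. Finally, $X_k$ is the sum over the paths from a right-open profile to the next one. Induction on $k$ completes the proof.
\end{proof}

A nonconstant rational series with nonnegative coefficients increases to infinity on its positive interval of convergence. Hence there is a unique algebraic number $\lambda_q\ge2$ for which the series satisfies
\begin{equation}\label{eq:lambda}
 X_q(1/\lambda_q)=1 .
\end{equation}

\begin{example}\label{ex:values}
We have $X_3=2t$, so $\lambda_3=2$. Among minimal nodes of level $3$ with a given first member, $12$ are soft, and the rigid ones have total weight $r=2t/(1-2t)$. Put $v=r/(1-r)=2t/(1-4t)$. An excursion of level $4$ is either one soft node, joined by a primitive junction, or a nonempty sequence of rigid nodes followed by a soft one. Thus
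\[
 X_4=12X_3+12v=24t+\frac{24t}{1-4t}.
\]
The equation $X_4=1$ reads $96t^2-52t+1=0$, whence $\lambda_4=26+2\sqrt{145}$.

For $q=5$, sort the nodes of level $4$ into three classes: right-open; rigid with a soft last member; and having a rigid last member. With $u=12(1+v)$ and $d=1/(1-X_4)$, the steps between these classes have weights
\[
 \begin{pmatrix}
 576X_4 & X_4d & v(576X_4+d)\\
 576 & X_4d & v(576+d)\\
 576u & ud & v(576u+ud+1)
 \end{pmatrix}.
\]
The series $X_5$ counts first returns to the first class. The equation $X_5=1$ becomes
\[
 110592\,t(1-2t)(1-3t)(1-52t+96t^2)=(1-4t)(1-154t+888t^2-1152t^3),
\]
which gives $\lambda_5\approx110693$. \myqed
\end{example}

\begin{lemma}\label{lem:Z}
If $0<t<1/\lambda_q$, then $t=X_2\le X_3\le\cdots\le X_q<1$, and the total weight $Z$ of all minimal diagrams on subsets of $\A_q$ is finite.
\end{lemma}

\begin{proof}
The inequalities follow from Lemma~\ref{lem:rational}. We claim that any minimal $Q$ of level at least $2$ can be followed in a chain by a minimal right-open $Q'$ having no primitive junctions outside $w=R(Q)$. This is clear at level $2$. At higher levels, let the tail of $Q'$ be a single plain minimal diagram. Let its head be $w$ if $w$ is right-open, and otherwise $w,w'$, where $w'$ is given by induction.

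Take any chain of minimal diagrams on a $k$-set, $k\ge3$. By the claim and its mirror image, we can add a right-open member at its end and a left-open member at its beginning. In front of the latter we add a plain minimal member. This operation is injective, and it multiplies the weight by at least $X_{k-1}^3$. The result is a plain minimal diagram followed by a sequence of excursions, and such chains have total weight at most $kf_{k-1}/(1-X_k)$. Since a minimal diagram of level $k$ consists of one or two chains, $Z<\infty$.
\end{proof}

\section{Confusability of strings in the $(\leql)$-tandem-duplication channel}

The upper bound on the capacity needs two facts. Suitably marked strings with compatible diagrams are confusable (Proposition~\ref{prop:conf}), and a string with few marks has a diagram of large weight (Proposition~\ref{prop:weight}).

\begin{lemma}\label{lem:append}
If $\al(v)\subseteq\al(u)$ and $|uv|\le\ell$, then $u\Rightarrow uvg$ and $u\Rightarrow g'vu$ for some $g,g'$ of length at most $|v|\ell$.
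\end{lemma}

\begin{proof}
Produce the symbols of $v$ one at a time. If the prefix obtained so far is $uv'$ and the next symbol is $a$, duplicate a suffix of $uv'$ that begins with $a$. The second statement is symmetric.
\end{proof}

Write $x\equiv y$ if both strings are empty, or if $\al(x)=\al(y)$, $L(x)\equiv L(y)$ and $R(x)\equiv R(y)$. There are $f_k$ classes with a given alphabet of size $k$. By \cite{green}, this relation is equality in the free idempotent monoid. The next lemma is a version of that theorem in which only duplications are used, and their lengths are controlled.

\begin{lemma}\label{lem:band}
If $x\equiv y$ and $|x|,|y|\le\ell/3$, then $x$ and $y$ are confusable.
\end{lemma}

\begin{proof}
Use induction on the level. Let $p=L(x)a$ and $s=bR(x)$ be the shortest prefix and suffix of $x$ containing all its symbols. Those of $y$ are $p'=L(y)a$ and $s'=bR(y)$. Write $xx=pzs$ and $yy=p'z's'$, and put $u=pzs'$, $v=pz's'$. Then $|u|,|v|\le\ell$, and Lemma~\ref{lem:append} gives $p\Rightarrow vg$ and $s'\Rightarrow g'u$. Therefore
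\begin{align*}
 x&\Rightarrow pzs\Rightarrow vgzs\Rightarrow vvgzs\Rightarrow p\,(z'g'uvgz)\,s,\\
 y&\Rightarrow p'z's'\Rightarrow p'z'g'u\Rightarrow p'z'g'uu\Rightarrow p'\,(z'g'uvgz)\,s'.
\end{align*}
By induction, $p$ is confusable with $p'$, and $s$ with $s'$.
\end{proof}

\begin{lemma}\label{lem:collapse}
For every integer $K\ge1$ there is a $K^*$, independent of $\ell$, such that the following holds for all sufficiently large $\ell$ and all strings $w,w'$ of length at most $K\ell$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=0.8cm]
\item The string $w$ is confusable with a string $\hat w$ of length at most $K^*$.
\item If $e$ lists a set containing $\al(ww')$, then $ewe$ and $ew'e$ are confusable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Cut $w$ into at most $4K$ pieces of length at most $\ell/3$. Replace each piece by a shortest string in its class, and apply Lemma~\ref{lem:band}.

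(b) Put $u=e\hat w'e$ and $v=e\hat we$. Starting each time with $e\Rightarrow ee$ and using Lemma~\ref{lem:append}, we find $g,g'$, and then $h,h'$, such that
\[
 e\Rightarrow uge,\qquad e\Rightarrow eg'v,\qquad e\Rightarrow(ehe)g'e,\qquad e\Rightarrow eg(eh'e).
\]
There are finitely many possibilities for $e,u,v$. So these derivations can be fixed independently of $\ell$, and all of them are valid when $\ell$ is large. As $ehe\equiv eh'e$, these two strings have a common descendant $z$ by Lemma~\ref{lem:band}. Hence $e\Rightarrow u\,gzg'\,e$ and $e\Rightarrow e\,gzg'\,v$, and
\[
 ewe\Rightarrow u\cdot gzg'\cdot ewe,\qquad ew'e\Rightarrow ew'e\cdot gzg'\cdot v .
\]
The right-hand sides are confusable factor by factor.
\end{proof}

\begin{proposition}\label{prop:conf}
For every integer $K\ge1$ there is a $D$ such that the following holds for all sufficiently large $\ell$. Let $x,y$ be marked strings of length at most $K\ell$ in which every substring without marks has length at most $\ell-D-2$. If $\Delta(x)$ and $\Delta(y)$ are compatible, then $x$ and $y$ are confusable.
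\end{proposition}

\begin{proof}
Let $D=(K+2q+1)^*+2q$, in the notation of Lemma~\ref{lem:collapse}. Unblocked windows have length at most $\ell-D$. We prove by induction on the level that there is a string $z$ with
\begin{equation}\label{eq:peel}
 x\Rightarrow L(x)z,\qquad y\Rightarrow L(y)z .
\end{equation}
Confusability then follows by applying the induction hypothesis to $L(x)$ and $L(y)$. Level $1$ is trivial.

Suppose that consecutive phases $Q_i,\ldots,Q_j$ of $x$ and equally many consecutive phases of $y$ have compatible diagrams, term by term. If $j>i$, apply \eqref{eq:peel} to the last pair. Since $L(Q_j)=R(Q_{j-1})$, this leaves the earlier phases intact and makes what follows them identical. Continuing from right to left, we turn the two strings covered by these phases into their first phases followed by a common string. In particular, these two strings are confusable. We call this procedure \emph{peeling}. It proves \eqref{eq:peel} when the diagrams are rigid.

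Now let both diagrams be soft. Let $i$ be the length of the shorter head, and $j$ that of the shorter tail. Let $p$ be the prefix of $x$ covered by its first $i$ phases and the next symbol. Let $s$ be the suffix covered by its last $j$ phases and the preceding symbol. Define $p',s'$ in $y$ likewise, and let $e$ list $\al(x)$.

In each of $x,y$, duplicate the first unblocked window, and use Lemma~\ref{lem:append} to produce $ee$ after its first copy. This gives descendants
\[
 p\,m_1\,ee\,m_2\,s\qquad\text{and}\qquad p'\,m_1'\,ee\,m_2'\,s'
\]
of length at most $(K+2q+1)\ell$. One of $p,p'$, say $p$, ends with an unblocked window. Lemma~\ref{lem:append}, applied to that window, gives $p\Rightarrow p\,\hat m_1'\,e\,g$ with $|g|\le D\ell$. One of $s,s'$ begins with an unblocked window, and we treat it symmetrically. We arrive at
\[
 x\Rightarrow p\cdot u\cdot ewe\cdot v\cdot s,\qquad y\Rightarrow p'\cdot u'\cdot ew'e\cdot v'\cdot s',
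\]
where $u$ is confusable with $u'$, $v$ is confusable with $v'$, and $|w|,|w'|\le K'\ell$ for a constant $K'$ depending only on $K$ and $q$.

For large $\ell$, the middle factors are confusable by Lemma~\ref{lem:collapse}(b). The strings $s,s'$ are confusable by peeling. So everything after $p$ and $p'$ can be made identical. Finally, $p$ and $p'$ end with the same symbol, and peeling the first $i$ phases yields \eqref{eq:peel}.
\end{proof}

\begin{proposition}\label{prop:weight}
If $0<t<1/\lambda_q$ and $x$ has $n$ marks, then $\wt(\Delta(x))\ge t^n$.
\end{proposition}

\begin{proof}
Each node of $\Delta(x)$ occupies an interval of $x$ that is maximal for its alphabet, and the core of each junction contains a mark. We need two observations.
\begin{enumerate}[label=(\roman*),leftmargin=0.8cm]
\item If $P$ is a soft node, no mark lies in both $L(P)$ and $R(P)$.
\item If a node $I$ contains a mark and its interval lies in that of a node $P$, then $I$ is a node of $P$.
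\end{enumerate}
For (i), such a mark would block all windows of $P$. For (ii), use induction on the level of $x$. We may assume that $I$ and $P$ are nodes of members $Q_i$ and $Q_j$, say with $i\le j$. Then $I$ lies in all the cores between these phases, so $Q_i,\ldots,Q_j$ belong to one chain. By induction, $I$ is a node of $R(Q_i)=L(Q_{i+1})$, hence of $Q_{i+1}$, and so on up to $Q_j$, and finally of $P$. By (ii), distinct junctions have distinct windows.

Let $J=(Q,Q')$ be a primitive junction of level $k$, with core $w$. The nodes obtained from $w$ by applying $L$ and $R$ zero or more times are all plain; call them the \emph{tree} of $w$. The \emph{candidates} of $J$ are those of the following junctions that exist:
\begin{itemize}[leftmargin=0.6cm]
\item the last junction of the tail of $Q$, and the first junction of the head of $Q'$;
\item the first junction of the head, and the last junction of the tail, of each node in the tree of $w$.
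\end{itemize}
Every candidate is optional, has level at most $k-1$, and has its core inside $w$. Charge $J$ to a candidate of the highest level if there is one, and otherwise to a mark in $w$.

We claim that \emph{if a junction $J'\ne J$ has level $k'\le k$, and its core shares a mark $\mu$ with $w$, then $J$ has a candidate of level at least $k'$.}

By (i), $\mu$ lies in neither $L(Q)$ nor $R(Q')$. So the substrings from $\mu$ to the left end of $Q$ and to the right end of $Q'$ both have level $k-1$. The core of $J'$ has level $k'-2$ and therefore reaches neither end. Thus the window of $J'$ lies in the union of $Q$ and $Q'$. The only window of level $k$ there is that of $J$, so $k'<k$.

If $\mu$ lies in $L(w)$ or $R(w)$, it blocks the last window of $Q$ or the first window of $Q'$, and we get a candidate of level $k-1$. Otherwise, the substrings from $\mu$ to the two ends of $w$ both have level $k-2$. The two members of $J'$ contain $\mu$ and have level at most $k-2$, so they lie in $w$. Let $P$ be a lowest node of the tree of $w$ containing both. Its level is at least $k'$. If $L(P)$ and $R(P)$ were its only members, then by (ii) and (i) one of them would contain both members of $J'$, contrary to the choice of $P$. So $P$ supplies a candidate, and the claim is proved.

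Suppose that distinct primitive junctions $J,J'$, with $k(J')\le k(J)$, were charged to the same object. Their cores would share a mark. By the claim, that object would be a junction of level at least $k(J')$, which cannot be a candidate of $J'$. Hence the charging is injective.

Now apply Lemma~\ref{lem:Z} to \eqref{eq:wt}. A primitive junction charged to an optional one contributes, together with it, a factor $X_{k-1}/X_j\ge1$, because $j\le k-1$. At most $n$ primitive junctions are charged to marks, and each contributes at least $t$. The remaining denominators are less than $1$.
\end{proof}

\section{Zero-error capacity of the $(\leql)$-tandem-duplication channel}

\subsection{Arbitrary alphabets}

\begin{theorem}\label{thm:main}
For every fixed $q\ge3$,
\[
 \lim_{\ell\to\infty}\ell\,C_0(q,\ell)=\log_2\lambda_q ,
\]
where $\lambda_q$ is the algebraic number defined by \eqref{eq:lambda}. For $q=4$ the limit is $\log_2(26+2\sqrt{145})$.
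\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix $0<t<1/\lambda_q$ and an integer $K\ge1$. Take $D$ from Proposition~\ref{prop:conf}, and let $\ell$ be large. In every string of length $K\ell$, mark the positions divisible by $\ell-D-1$. There are at most $K+1$ marks.

Consider the following branching process. Draw a minimal diagram with probability $\wt/Z$. To the head and to the tail of each soft node of level $k\ge3$, attach an independent excursion drawn with probability $\wt/X_k$. Continue indefinitely, both with the extended chains and with the heads and tails of the new soft nodes. A \emph{stage} of the outcome is a diagram obtained by carrying out finitely many of these attachments, each together with those on which it depends.

Any two stages of one outcome are compatible, since both are obtained by shortening heads and tails in a common later stage. Also, a diagram $\tau$ arises from a minimal one by attachments, each of which multiplies the weight by its own probability. So $\tau$ is a stage with probability at least $\wt(\tau)/Z$. By Proposition~\ref{prop:weight},
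\[
 \Pr\{\Delta(x)\text{ is a stage}\}\ge t^{K+1}/Z\qquad\text{for all }x\in\A_q^{K\ell}.
\]

Take a zero-error code of length $mK\ell$, cut each codeword into $m$ blocks of length $K\ell$, and run $m$ independent copies of the process. To a codeword, assign the event that for every $i$ the diagram of its $i$'th block is a stage of the $i$'th outcome. If the events of two codewords occur together, Proposition~\ref{prop:conf} shows that these codewords are confusable block by block. The events are therefore disjoint, and the code has at most $(Zt^{-K-1})^m$ words. Hence
\[
 \limsup_{\ell\to\infty}\ell\,C_0(q,\ell)\le\frac{\log_2Z+(K+1)\log_2(1/t)}{K}.
\]
Let $K\to\infty$, and then $t\to1/\lambda_q$.

\emph{Lower bound.} Fix $1/\lambda_q<t<1$. The series $X_q(t)$ then exceeds $1$, possibly diverging. By Lemma~\ref{lem:comp}(a), there is a finite set $\mathcal E$ of completed excursions of level $q$ such that $\sum_{E\in\mathcal E}t^{\deg E}>1$. Start with a fixed plain minimal diagram of level $q-1$, and follow it by any nonempty sequence from $\mathcal E$, renaming symbols as required. The resulting rigid diagrams on $\A_q$ are completions. By Lemma~\ref{lem:comp}(c), different sequences give incompatible diagrams.

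Choose $N$ so that all their rigid nodes of level below $q$ have at most $N$ members. To such a diagram $\tau$ assign the codeword obtained from $\str_N(\tau)$ by lengthening the core of each junction of level $3$, which is a single symbol, to a run of length $\ell$. By Lemma~\ref{lem:comp}(b), the core of every junction now has length at least $\ell$.

Suppose that the substrings realizing two nodes of level below $q$ have a common descendant. We show by induction on the level that the nodes are compatible. They have the same alphabet, which settles level $1$. By Lemma~\ref{lem:inv}, a descendant of a rigid node has exactly as many phases as the node has members, hence at most $N$. A descendant of a soft node has more than $N$ phases. So the nodes are both soft, or both rigid with equally many members. By the same lemma, corresponding members have a common descendant, and the induction hypothesis applies to them.

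At level $q$ both diagrams are rigid, and the same argument applies. Confusable codewords would thus have compatible diagrams, so our codewords form a zero-error code.

The sequence $E_1,\ldots,E_m$ gives a codeword of length at most $c+\sum_i(\ell\deg E_i+c)$, where $c$ does not depend on $\ell$. With $z=t^{1/\ell}$ and $\ell$ large,
\[
 \sum_{E\in\mathcal E}z^{\ell\deg E+c}=t^{c/\ell}\sum_{E\in\mathcal E}t^{\deg E}>1 .
\]
So the series counting codewords by length diverges at $z$, and $C_0(q,\ell)\ge\log_2(1/z)=\ell^{-1}\log_2(1/t)$. Let $\ell\to\infty$, and then $t\to1/\lambda_q$. The value for $q=4$ was found in Example~\ref{ex:values}.
\end{proof}

For large alphabets, each additional symbol roughly doubles the limit.

\begin{corollary}
As $q\to\infty$, $\log_2\lambda_q=\gamma\,2^q+O(q\log q)$, where $\gamma=\sum_{j\ge1}2^{-j}\log_2j\approx0.7326$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:rational} gives $X_q\ge t\prod_{k=3}^q(k-1)f_{k-2}=tf_{q-1}/(q-1)!$, so $\lambda_q\ge f_{q-1}/(q-1)!$.

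The coefficient of $t^n$ in $1/(1-X_q)$ counts the sequences of completed excursions of total degree $n$. For fixed $n$ and large $\ell$, the construction above turns them into non-confusable strings with $n$ long runs. The $n+1$ pieces outside these runs are short. Each has level below $q$, so it lies in one of at most $2^qf_{q-1}$ classes of $\equiv$. By Lemma~\ref{lem:band}, the coefficient is at most $(q2^qf_{q-1})^{n+1}$, and hence $\lambda_q\le q2^qf_{q-1}$.

It remains to note that $\log_2f_{q-1}=\sum_{j<q}2^{q-j}\log_2j=\gamma2^q-O(\log q)$.
\end{proof}

\subsection{The ternary alphabet}

For $q=3$ the analysis can be made exact. Let $x$ contain all three symbols. A window of $x$ has the form $ab^jc$, and we call $abc$ its \emph{pattern}. The next window has pattern $bca$ or $cba$. We denote these steps by $\sF$ and $\sR$, and give them \emph{costs} $1$ and $2$. The sequence of steps is the \emph{walk} of $x$. The distance between the right ends of consecutive windows is at least the cost of the step. If the second window is longer than $\ell$, it is at least the cost plus $\ell-2$.

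The \emph{relators} are $\sF^3$, $\sR^2$ and, when $\ell\ge6$, also $\sF(\sF\sR)^2\sF^2$. Setting them equal to $1$ turns the monoid of walks into a group $G$. It is the free product $\mathbb Z_3*\mathbb Z_2$ for $\ell\in\{4,5\}$, and the symmetric group $S_3$ for $\ell\ge6$. Let $\mathcal N$ be the set of walks obtained from the empty walk by repeatedly inserting relators at arbitrary places.

\begin{lemma}\label{lem:walk}
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=0.8cm]
\item Strings with the same first symbol, last symbol, first pattern and walk are confusable.
\item At a window of length less than $\ell$, any element of $\mathcal N$ can be inserted into the walk by duplications.
\item If walks $\mu,\mu'$ are equal in $G$, there is a walk $\xi$ with $\mu'\xi\in\mathcal N$ and $\xi\mu\in\mathcal N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Corresponding phases are binary strings with the same alphabet and the same first and last symbols. Such strings satisfy \eqref{eq:peel}: equalize the numbers of runs by duplicating the first window, and then equalize the lengths of all runs but the first. They are confusable too, as the first runs can also be equalized. Now apply peeling.

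(b) A window $ab^jc$ with $j\le\ell-3$ has the descendants
\begin{align*}
 &ab^jc\,ab^jc,\\
 &ab^jcbc\Rightarrow ab^jcb\,ab^jcb\,c,\\
 &ab^jc\,ab^jc\Rightarrow ab^j\,cbcaba\,b^jc\Rightarrow ab^j\,cbcaba\,cbcaba\,b^jc\qquad(\ell\ge6).
\end{align*}
The last strings in these three lines insert the three relators. The old windows are unchanged and the new ones have length $3$ or $j+2$, so the process can be iterated.

(c) Two insertions into one walk can always both be carried out. Insertion is therefore confluent, and some walk $\zeta$ is obtainable from both $\mu$ and $\mu'$ by inserting relators. Let $\bar\mu$ be $\mu$ reversed, with every $\sF$ replaced by $\sF^2$, so that $\mu\bar\mu,\bar\mu\mu\in\mathcal N$. Define $\bar\mu'$ likewise. Then $\zeta\bar\mu$ and $\bar\mu'\zeta$ lie in $\mathcal N$, and $\xi=\bar\mu'\zeta\bar\mu$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:ternary}
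Let $\rho_\ell$ be the positive root of $\rho^\ell=\rho+1$. Then
\[
 C_0(3,\ell)=\begin{cases}\log_2\rho_4\approx0.2878, & \ell\in\{4,5\},\\ \log_2\rho_\ell, & \ell\ge6.\end{cases}
\]
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Every walk is realized by a string whose cores all have length $\ell-1$, with $\ell-1$ symbols spent on each $\sF$ and $\ell$ on each $\sR$. By Lemma~\ref{lem:inv}, its descendants have the same walk. The number of walks realized in this way within length $n$ is $\Theta(\rho_\ell^n)$, since $\rho_\ell^{-(\ell-1)}+\rho_\ell^{-\ell}=1$. Thus $C_0(3,\ell)\ge\log_2\rho_\ell$.

Let $\ell\le5$. Duplicating a substring of level at most $2$ preserves the walk. Duplicating a substring $u$ of level $3$ inserts the walk from a window in the first copy of $u$ to the same window in the second copy. That walk has cost at most $5$ and returns to its initial pattern. Since $\sF$ permutes the pattern cyclically and $\sR$ reverses it, the walk is $\sF^3$ or $\sR^2$. So the channel preserves the value of the walk in $G=\mathbb Z_3*\mathbb Z_2$.

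The cheapest representatives of the elements of this group are the walks in which $\sR$ alternates with $\sF$ or $\sF^2$. Since $\rho_4^{-3}+\rho_4^{-4}=1$, there are $\Theta(\rho_4^n)$ of them of cost at most $n$. Each is realized by a string of length at most $n+3$, so $C_0(3,\ell)\ge\log_2\rho_4$.

\emph{Upper bound.} Put $\rho=\rho_4$ for $\ell\le5$, and $\rho=\rho_\ell$ otherwise. Consider a zero-error code of length $n$. It has $O(1)$ words of level at most $2$. At the cost of a constant factor, we may assume that the other words have the same first symbol, last symbol and first pattern. Duplications preserve these data. By Lemma~\ref{lem:walk}(a), $O(\rho_\ell^n)$ codewords have only windows longer than $\ell$.

For any other codeword, split the walk as $\alpha\mu\beta$ at the first and the last window of length $\leql$. All steps of $\alpha$ but the last, and all steps of $\beta$, lead to windows longer than $\ell$. If the three parts span $n_1,n_2,n_3$ positions, there are $O(\rho_\ell^{n_1+n_3})$ choices for $(\alpha,\beta)$, and $O(\rho^{n_2})$ choices for the value of $\mu$ in $G$. This makes $O(n^2\rho^n)$ triples in all. It remains to show that strings $x,x'$ with the same triple are confusable.

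In each string, duplicate the two splitting windows, or the same window twice if they coincide. The walks become
\[
 \alpha\sF\cdot\nu\cdot\sF^2\beta\qquad\text{and}\qquad\alpha\sF\cdot\nu'\cdot\sF^2\beta ,
\]
where $\nu=\sF^2\mu\sF$ and $\nu'=\sF^2\mu'\sF$ are equal in $G$, and the windows at the dots have length $3$. Take $\xi$ from Lemma~\ref{lem:walk}(c) for $\nu,\nu'$. By part (b), we can insert $\nu'\xi$ at the first dot of the first walk, and $\xi\nu$ at the second dot of the second. Both walks become $\alpha\sF\,\nu'\xi\nu\,\sF^2\beta$, and part (a) completes the proof.
\end{proof}

\section{Conclusion}

We have found the zero-error capacity of the ternary $(\leql)$-tandem-duplication channel for all $\ell\ge4$, and the leading term of the capacity as $\ell\to\infty$ for every fixed $q\ge3$. For short duplications, optimal rates are attained by strings without short repeats. For long ones, the leading term is attained by strings made almost entirely of long runs, with the information stored in the short segments between them.

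For $q\ge4$ our result is asymptotic. We have not estimated the speed of convergence in Theorem~\ref{thm:main}, and the theorem does not cover alphabets that grow with $\ell$. Finding the second-order term for the DNA alphabet would be a natural next step.

\end{document}
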